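\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb,enumerate,geometry,hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tc}{t_{\mathrm{cut}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{For how long, and under what regularity,\\ are normal sub-Riemannian extremals minimizing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Short arcs of a normal sub-Riemannian extremal are unique minimizers. We sharpen both the conclusion and the hypothesis of this theorem. For any smooth bracket-generating structure of constant rank, the unit speed extremal with initial covector $\lambda$ minimizes up to time $2\pi/(\|A_\lambda\|+C\sigma(\lambda))$, with $C$ uniform on compact sets. Here $A_\lambda$ is the matrix $\ip{\lambda,[X_i,X_j]}$ in an orthonormal frame, and $\sigma(\lambda)=O(|\lambda|^{1/2})$ is a weighted size of $\lambda$ on the longer brackets. Neither the constant $2\pi$ nor the weights can be improved in general. For short curves in step two we prove a converse, which has the same constant in corank one. The leading term of the bound persists for every normal extremal if the frame is only of Sobolev class $H^{s,p}$, where $1<p<\infty$, $s>2+(n-1)/p$ and $n$ is the dimension. Such frames need not be $C^{1,1}$. At $s=2+(n-1)/p$, every smooth bracket-generating distribution in dimension $n\geq2$ carries a metric for which local minimality fails.
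\end{abstract}

\paragraph*{Keywords:} sub-Riemannian geometry, normal extremal, local optimality, cut time, Sobolev metric

\paragraph*{MSC 2020:} 53C17, 49K15, 53C22, 46E35

\section{Introduction}

\paragraph{Motivations.}
Given a normal extremal of a smooth sub-Riemannian (\emph{SR}) structure, there is an $\eps>0$ such that each of its arcs shorter than $\eps$ is the only minimizer between its end-points. The classical proof uses a calibration \cite{LS}. J\'o\'zwikowski and Respondek \cite[Theorem 2.2]{JR} gave a different one, which compares the extremal directly with a competitor of smaller energy. This paper addresses the question
\begin{equation}\tag{Q}\label{Q}
\text{How large is $\eps$, and how much smoothness is needed for it to exist?}
\end{equation}

For an extremal with a unique covector $\lambda$, the argument of \cite{JR} yields an $\eps$ of order $1/|\lambda|$. More precise answers are known for special structures. The cut time has been expanded on three-dimensional contact manifolds \cite{Ag,EGK}, and the conjugate time on generic contact manifolds of higher dimension \cite{Sa}. On Carnot groups of step two the cut time is at least $2\pi/\|A_\lambda\|$, see \cite{BBG,Li}. On any Carnot group, dilations and compactness give a lower bound in terms of a homogeneous norm of $\lambda$, with an unspecified constant. We prove a bound with the constant $2\pi$ and a homogeneous remainder on arbitrary smooth SR manifolds. It requires no equiregularity and no assumption on abnormal curves.

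As for the second half of \eqref{Q}, calibrations can be built for $C^{1,1}$ structures \cite[Appendix A]{DSV}. For every $\alpha<1$, Hartman and Wintner \cite{HW} found a $C^{1,\alpha}$ Riemannian metric with a geodesic that minimizes on no interval, see also \cite{SS}. This settles the question on the H\"older scale. On the Sobolev scale, the embedding into $C^{1,1}$ covers $H^{s,p}$ with $s>2+n/p$. We show that the exact condition is $s>2+(n-1)/p$. To our knowledge this is new also for Riemannian metrics.

\paragraph{Outline of the proof.}
From \cite{JR} we take the idea of comparing two trajectories directly, with errors quadratic in the $L^2$-norm of the difference $w$ of their controls. We then identify the leading quadratic term. If the end-points agree, the difference of energies is, up to a controlled error, the energy of $w$ minus the $A_\lambda$-area enclosed by a primitive of $w$. Wirtinger's inequality produces the constant $2\pi$.

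The main task is to control the error. For smooth frames we follow the competitor forward and the extremal backward, and approximate the resulting diffeomorphism by the exponential of one vector field, using the formula of Chen and Strichartz \cite{Ch,St}. This diffeomorphism fixes the initial point, so the field almost vanishes there. Pairing the field with $\lambda$ gives an identity whose terms, apart from a remainder of arbitrarily high order, involve only the values of $\lambda$ on Lie brackets. No privileged coordinates are used, and therefore the constants remain bounded near singular points of the distribution. For Sobolev frames we use the fact that second derivatives enter only through their integrals along curves, and these are bounded by a trace inequality.

\paragraph{Organization of the paper.}
Section \ref{sec:nsre} contains the definitions and the results. The main one, Theorem \ref{thm:main}, is proved in Section \ref{sec:area}. Section \ref{sec:sharp} deals with sharpness. Two technical lemmata are proved in Appendix \ref{app}.

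\paragraph{Notation and conventions.}
Euclidean norms are denoted by $|\cdot|$. For controls on $[0,1]$, the symbols $\|\cdot\|$ and $(\cdot,\cdot)$ stand for the norm and the scalar product of $L^2$. For $1<p<\infty$, $H^{s,p}$ is the Bessel potential space, which equals $W^{s,p}$ for integer $s$. We write $\nabla_\xi$ for the derivative in the direction $\xi$, and $e^Y$ for the time-one flow of a vector field $Y$.

\section{Normal extremals and their minimizing time}\label{sec:nsre}

\paragraph{The geodesic problem.}
Let $Q$ be a smooth manifold of dimension $n\geq2$, with a distribution $\D$ of rank $k$ and a metric $g$ on $\D$. The structure $(Q,\D,g)$ is \emph{of class $H^{s,p}$} if it has local orthonormal frames with coefficients in $H^{s,p}_{\rm loc}$. All frames below are at least $C^1$. An absolutely continuous curve $\gamma:[0,T]\to Q$ tangent to $\D$ is called \emph{horizontal}. It is a \emph{minimizing geodesic} if it minimizes the energy $\frac12\int_0^Tg(\dot\gamma,\dot\gamma)\dd t$ among horizontal curves on $[0,T]$ with the same end-points. Equivalently, it has constant speed and minimal length.

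We fix a coordinate domain $\Omega$, identified with an open subset of $\R^n$, an orthonormal frame $X_1,\dots,X_k$ on $\Omega$, and a compact set $K\subset\Omega$. For $a\in\R^k$ put $X_a=\sum_ia^iX_i$. Positive constants $C$ and $T_0$, and those implicit in $O(\cdot)$, depend only on these data and on the parameters $N$, $s$, $p$ below. They may change from line to line. In particular, \emph{they never depend on the curve or on the covector}.

\paragraph{Normal extremals.}
A horizontal curve in $\Omega$ solves $\dot\gamma=X_{u(t)}(\gamma)$ for a unique control $u$. A \emph{lift} of $\gamma$ is a solution $\lambda(t)\in \mathrm T^*_{\gamma(t)}Q$ of the adjoint equation
\[
\ip{\dot\lambda(t),\xi}=-\ip{\lambda(t),\nabla_\xi X_{u(t)}(\gamma(t))}\qquad\text{for all }\xi\in\R^n .
\]
The lift is \emph{normal} if $\ip{\lambda(t),X_i}=u^i(t)$ for all $i$. A \emph{normal SR extremal} (\emph{NSRE}) is a horizontal curve of unit speed that has a normal lift. We call $\lambda=\lambda(0)$ its \emph{initial covector}. It is a \emph{unit covector}, which means that $\sum_i\ip{\lambda,X_i}^2=1$.

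A curve is \emph{abnormal} if it has a non-zero lift annihilating $\D$. It is a \emph{Goh curve} if some such lift also annihilates all $[X_i,X_j]$. A NSRE that is not abnormal has exactly one normal lift. For a smooth structure, the \emph{cut time} $\tc(\lambda)$ is the supremum of all $T$ such that the NSRE with initial covector $\lambda$ is defined and minimizing on $[0,T]$.

With $\lambda\in\mathrm T^*_qQ$ we associate the skew-symmetric form
\[
A_\lambda(a,b)=\ip{\lambda,[X_a,X_b](q)},\qquad \|A_\lambda\|=\max_{|a|=|b|=1}A_\lambda(a,b).
\]
If the frame is smooth, we put $X_I=[X_{i_1},[\dots,[X_{i_{j-1}},X_{i_j}]]]$ for a word $I=(i_1,\dots,i_j)$ of length $|I|=j$, and
\[
|\lambda|_j=\max_{|I|=j}|\ip{\lambda,X_I(q)}| .
\]

\paragraph{Local optimality.}
Our main result does not assume that $\D$ is bracket-generating.

\begin{theorem}[Minimizing time of NSREs]\label{thm:main}
Consider either of the following two settings.
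\begin{enumerate}
\item[\rm(S)] The frame is smooth, $N\geq2$ is any integer, and
\[
e(\lambda,T)=T+\sum_{j=3}^NT^{j-1}|\lambda|_j+T^N|\lambda| .
\]
\item[\rm(R)] The frame is in $H^{s,p}_{\rm loc}$ with $1<p<\infty$ and $s>2+\frac{n-1}p$, and
\[
e(\lambda,T)=T+T^{2-1/p}|\lambda| .
\]
\end{enumerate}
There is a constant $C$ with the following property. If $\gamma:[0,T]\to Q$ is a NSRE with $\gamma(0)\in K$ and with an initial covector $\lambda$ such that
\begin{equation}\label{eq:main}
\frac{T\|A_\lambda\|}{2\pi}+C\,e(\lambda,T)<1,
\end{equation}
then $\gamma$ is the unique minimizing geodesic between its end-points.
\end{theorem}

A NSRE on a compact interval is covered by finitely many sets $K$, and its lift is bounded. Hence \eqref{eq:main} holds on all its sufficiently short arcs. This recovers \cite[Theorem 2.2]{JR} and extends it to the setting (R).

Condition \eqref{eq:main} has a converse of the same shape. Put
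\[
m=\Big\lfloor\frac{n-k}2\Big\rfloor+1 ,
\]
so that $m=1$ for distributions of corank one.

\begin{theorem}[A necessary condition]\label{thm:conv}
In the setting {\rm(S)} there are $C$ and $T_0$ with the following property. Let $\gamma:[0,T]\to Q$ be a minimizing geodesic of unit speed with $\gamma(0)\in K$ and $T\leq T_0$. If $\gamma$ is not a Goh curve, then it has a normal lift whose initial covector satisfies
\[
\frac{T\|A_\lambda\|}{2\pi m}\leq1+C\,e(\lambda,T).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let the structure be smooth. In {\rm(a)} and {\rm(b)}, let $\lambda$ be a unit covector at a point of $K$.
\begin{enumerate}[\rm(a)]
\item If the fields $X_I$ with $|I|\leq N$ span the tangent space at each point of $K$, where $N\geq 2$, then
\[
\tc(\lambda)\geq\frac{2\pi}{\|A_\lambda\|+C\sigma(\lambda)},\qquad\text{where}\quad
\sigma(\lambda)=1+\sum_{j=3}^N|\lambda|_j^{1/(j-1)} .
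\]
\item If no initial arc of the NSRE issued from $\lambda$ is abnormal, and $\delta:=|\lambda|/\|A_\lambda\|^2<1/C$, then
\[
2\pi(1-C\delta)\leq\|A_\lambda\|\,\tc(\lambda)\leq2\pi m(1+C\delta).
\]
In particular, on a contact manifold of any dimension, $\tc(\lambda)=2\pi/\|A_\lambda\|+O(\|A_\lambda\|^{-2})$ uniformly as $|\lambda|\to\infty$.
\item Assume that the fields $X_i$ and $[X_i,X_j]$ span the tangent space at each point of $K$. Let $\gamma:[0,T]\to Q$ be any NSRE with $\gamma(0)\in K$ and $T\leq T_0$, and let $a(\gamma)$ be the infimum of $\|A_\lambda\|$ over its initial covectors. If $Ta(\gamma)<2\pi-CT$, then $\gamma$ is the unique minimizing geodesic between its end-points. If $Ta(\gamma)>2\pi m+CT$, then $\gamma$ is not minimizing.
\end{enumerate}
\end{corollary}

By (b), the constant $2\pi$ in \eqref{eq:main} cannot be increased. In Section \ref{sec:sharp} we show that each exponent $1/(j-1)$ in (a) is attained. We do not claim that $m$ is optimal in corank greater than one, nor that (a) gives the order of the cut time for every covector.

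The regularity required in (R) is optimal as well.

\begin{theorem}[Failure at the critical exponent]\label{thm:rough}
Let $(Q,\D,g)$ be smooth and bracket-generating, let $1<p<\infty$ and $s=2+\frac{n-1}p$. There is a compactly supported function $\varphi\geq0$ of class $C^1\cap H^{s,p}$ such that the $H^{s,p}$ structure $(Q,\D,(1+\varphi)^{-2}g)$ has a NSRE which is minimizing on no interval.
\end{theorem}

\section{The area approach}\label{sec:area}

Multiplying the frame by a cut-off function equal to $1$ near $K$, we regard it as a family of compactly supported fields on $\R^n$. For $T_0$ small, horizontal curves of length at most $T_0$ that start in $K$ stay in the region where nothing was changed. This applies to all competitors considered below.

Let $\gamma$ be a horizontal curve of unit speed and length $T\leq T_0$, starting at $q\in K$. We rescale time to $[0,1]$, so that
\[
\dot\gamma=TX_{u}(\gamma),\qquad\gamma(0)=q,\qquad|u|\equiv1 .
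\]
A horizontal curve $\eta$ from $q$ whose energy does not exceed that of $\gamma$ then solves $\dot\eta=TX_v(\eta)$ with $\|v\|\leq1$. Throughout we write
\[
w=v-u,\qquad W(t)=\int_0^tw(\tau)\dd\tau,\qquad
J_\lambda(w)=\|w\|^2-T\int_0^1A_\lambda(W,w)\dd t .
\]

\paragraph{A formula for the difference of energies.}
Both cases of Theorem \ref{thm:main} rest on the following statement.

\begin{lemma}\label{lem:key}
Assume {\rm(S)} or {\rm(R)}. Let $\gamma$ as above be a NSRE with an initial covector $\lambda$ such that $T\|A_\lambda\|\leq2\pi$ and $e=e(\lambda,T)\leq1$. If $\|v\|\leq1$ and $\eta(1)=\gamma(1)$, then
\begin{equation}\label{eq:key}
|W(1)|\leq CT\|w\|\qquad\text{and}\qquad\|v\|^2-\|u\|^2=J_\lambda(w)+O(e\|w\|^2).
\end{equation}
\end{lemma}

Since $\|v\|^2-\|u\|^2=\|w\|^2+2(u,w)$, the second assertion is equivalent to
\begin{equation}\label{eq:uw}
(u,w)=-\frac T2\int_0^1A_\lambda(W,w)\dd t+O(e\|w\|^2).
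\end{equation}

\paragraph{Smooth frames.}
Assume (S). For now $\gamma$ need not be a NSRE. Let $P^v_t$ be the flow of $TX_{v(\cdot)}$ from time $0$ to time $t$, and consider the smooth map
\[
F:L^2\to\R^n,\qquad F(v)=(P_1^u)^{-1}\big(P_1^v(q)\big).
\]
Thus $\eta(1)=\gamma(1)$ if and only if $F(v)=q$. By variation of constants (cf.\ \cite[Lemma 3.2]{JR}), the lift $\lambda(t)$ of $\gamma$ with $\lambda(0)=\lambda$ satisfies $\ip{\lambda,F'(u)w}=T\int_0^1\ip{\lambda(t),X_{w(t)}(\gamma(t))}\dd t$. Hence this lift is normal exactly when
\begin{equation}\label{eq:normal}
\ip{\lambda,F'(u)w}=T\,(u,w)\qquad\text{for all }w\in L^2 .
\end{equation}

In the tensor algebra of $\R^k$, truncated above degree $N$, let
\[
S(v)=1+\sum_{j=1}^N\ \int_{0<t_1<\dots<t_j<1}v(t_1)\otimes\dots\otimes v(t_j)\dd t_1\cdots\mathrm dt_j .
\]
By Chen's theorems \cite{Ch}, $\log S(v)$ is a Lie polynomial, and $S(v)S(u)^{-1}$ is the series associated with the control that runs $v$ forward and then $u$ backward. In the Lie polynomial $\log(S(v)S(u)^{-1})$ replace the $i$-th basis vector of $\R^k$ by $TX_i$. This gives a vector field
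\[
Y(v)=\sum_{|I|\leq N}T^{|I|}c_I(v)X_I .
\]
Here $I$ runs through a set of words whose brackets form a basis of the free Lie algebra up to degree $N$. Each $c_I$ is a fixed continuous polynomial in $(u,v)\in L^2\times L^2$ that vanishes for $v=u$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:chen}
The map $r(v)=e^{Y(v)}(q)-F(v)$ vanishes at $u$. For $\|v\|\leq2$, its first and second derivatives have norm at most $CT^{N+1}$.
\end{lemma}

The terms of degree one and two in $\log S(v)$ are $\ell_1(v)=\int_0^1v$ and $\ell_2(v)=\frac12\int_0^1[\int_0^tv,v(t)]\dd t$. Those of $\log(S(v)S(u)^{-1})$ are therefore
\[
W(1)\qquad\text{and}\qquad\ell_2(v)-\ell_2(u)-\tfrac12[\ell_1(v),\ell_1(u)] .
\]
The first is linear in $w$. The second is the sum of $\ell_2(w)$ and a term linear in $w$. Applying Taylor's formula to the remaining $c_I$, we obtain, for $\|v\|\leq2$ and every $\lambda\in\mathrm T_q^*Q$,
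\begin{gather}
\|Y(v)\|_{C^1}\leq CT\|w\|,\qquad Y(v)(q)=TX_{W(1)}(q)+O(T^2\|w\|),\label{eq:Y1}\\
\ip{\lambda,\big(Y(v)-Y'(u)w\big)(q)}=\frac{T^2}2\int_0^1A_\lambda(W,w)\dd t+O\Big(\sum_{j=3}^NT^j|\lambda|_j\,\|w\|^2\Big).\label{eq:Y2}
\end{gather}
Replacing $w$ by $\eps w$ and letting $\eps\to0$, we see that \eqref{eq:Y1} also holds for $Y'(u)w$ in place of $Y(v)$. Likewise \eqref{eq:Y2} holds for $\frac12Y''(u)[w,w]$ in place of $Y(v)-Y'(u)w$. Finally, since $Y(u)=0$,
\begin{equation}\label{eq:r1}
r'(u)w=(Y'(u)w)(q)-F'(u)w .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:key} under {\rm(S)}]
Let $L\leq CT\|w\|$ be the Lipschitz constant of $Y=Y(v)$. The velocity $y(t)=Y(e^{tY}(q))$ satisfies $|\dot y|\leq L|y|$, whence
\[
|e^Y(q)-q-Y(q)|\leq(\exp L-1)\,|Y(q)| .
\]
For $T_0$ small, $\exp L-1\leq\min\{\frac12,CT\|w\|\}$. As $F(v)=q$, we have $e^Y(q)-q=r(v)$. So by Lemma \ref{lem:chen},
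\[
|Y(q)|\leq2|r(v)|\leq CT^{N+1}\|w\| .
\]
The vectors $X_i(q)$ are linearly independent, uniformly in $q\in K$, so \eqref{eq:Y1} now gives $|W(1)|\leq CT\|w\|$. The same estimates show that
\[
Y(v)(q)=r(v)+O(T^{N+2}\|w\|^2)=r'(u)w+O(T^{N+1}\|w\|^2).
\]
By \eqref{eq:r1}, this means that
\[
F'(u)w=-\big(Y(v)-Y'(u)w\big)(q)+O(T^{N+1}\|w\|^2).
\]
We pair this with $\lambda$, use \eqref{eq:normal} and \eqref{eq:Y2}, and divide by $T$. The result is \eqref{eq:uw}.
\end{proof}

\paragraph{Sobolev frames.}
Here we need a standard trace inequality (cf.\ \cite[Chapter 7]{AH}). Its short proof is recalled in Appendix \ref{app}.

\begin{lemma}\label{lem:trace}
Let $1<p<\infty$ and $\beta>(n-1)/p$. Let $\mu$ be a Borel measure on $\R^n$ which gives mass at most $\Lambda\rho$ to each ball of radius $\rho$, for all $\rho>0$. Then
$\|f\|_{L^p(\mu)}\leq C(n,p,\beta)\,\Lambda^{1/p}\|f\|_{H^{\beta,p}}$ for all $f\in C_c^\infty(\R^n)$.
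\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:key} under {\rm(R)}]
Put $\alpha=1-1/p$. Since $s-n/p>1+\alpha$, the frame is of class $C^{1,\alpha}$. Let $X$ be the matrix with columns $X_1,\dots,X_k$, and put
\[
z=\eta-\gamma,\qquad\Delta=X(\eta)-X(\gamma),\qquad R=\Delta-\nabla_zX(\gamma).
\]
Both curves stay within distance $CT$ of $q$. We have $\dot z=T(X(\eta)w+\Delta u)$ and $|\Delta|\leq C|z|$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:z}
\sup|z|+\|\dot z\|\leq CT\|w\|,\qquad z(t)=TX_{W(t)}(q)+O(T^2\|w\|),
\end{equation}
and also $|\lambda(t)-\lambda|\leq CT|\lambda|$ for the normal lift. Since $z(1)=0$, the bound on $W(1)$ follows from \eqref{eq:z}.

Write $\dot z=T(X(\gamma)w+\Delta w+\Delta u)$. The adjoint equation and the normality of the lift yield
\[
\tfrac{\mathrm d}{\mathrm dt}\ip{\lambda(t),z}=T\big(u\cdot w+\ip{\lambda(t),\Delta w}+\ip{\lambda(t),Ru}\big).
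\]
As $z(0)=z(1)=0$, we get
\begin{equation}\label{eq:id}
(u,w)=-\int_0^1\ip{\lambda(t),\Delta w}\dd t-\int_0^1\ip{\lambda(t),Ru}\dd t .
\end{equation}

\emph{The first integral.} By \eqref{eq:z} and the H\"older continuity of $\nabla X$, it equals
\[
T\int_0^1B(W,w)\dd t+O(T^{1+\alpha}|\lambda|\,\|w\|^2),\qquad B(a,b):=\ip{\lambda,\nabla_{X_a(q)}X_b(q)} .
\]
We have $A_\lambda(a,b)=B(a,b)-B(b,a)$, and so
\[
\int_0^1B(W,w)\dd t=\frac12\int_0^1A_\lambda(W,w)\dd t+\frac12B(W(1),W(1)).
\]
The last term is $O(T^2|\lambda|\,\|w\|^2)$. Thus \eqref{eq:uw} will follow from \eqref{eq:id} once we show that
\begin{equation}\label{eq:R}
\int_0^1|R|\dd t\leq CT^{1+\alpha}\|w\|^2 .
\end{equation}

\emph{The shape of $\gamma$.} Differentiating $u^j=\ip{\lambda(t),X_j}$ gives $\dot u^j=T\ip{\lambda(t),[X_u,X_j]}$. Hence
\[
|\dot u|\leq T\|A_{\lambda(t)}\|\leq T\|A_\lambda\|+CT^{1+\alpha}|\lambda|\leq C .
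\]
So $\dot\gamma/T$ is $C$-Lipschitz, and its norm is at least some $\kappa>0$ that depends only on the frame and $K$. We can therefore divide $[0,1]$ into at most $C$ intervals, on each of which
\begin{equation}\label{eq:chord}
|\gamma(t)-\gamma(t')|\geq\tfrac34\kappa T|t-t'| .
\end{equation}

\emph{The second integral.} As in the Lipschitz truncation method \cite{AF}, consider the closed set
\[
G=\big\{t\in[0,1]:\ |z(t)-z(t')|\leq\tfrac14\kappa T|t-t'|\ \text{ for all }t'\in[0,1]\big\}.
\]
Outside $G$, the uncentered maximal function of $|\dot z|$ exceeds $\kappa T/4$. By the Hardy--Littlewood theorem in $L^2$, the set $[0,1]\setminus G$ has measure at most $C\|\dot z\|^2/T^2\leq C\|w\|^2$. Since $|R|\leq C|z|^{1+\alpha}\leq CT^{1+\alpha}$, its contribution to \eqref{eq:R} is of the required size.

For $\theta\in[0,1]$, let $\mu_\theta$ be the image of the Lebesgue measure on $G$ under the curve $\gamma+\theta z$. If $t,t'\in G$ lie in one of the intervals from \eqref{eq:chord}, their images are at distance at least $\frac12\kappa T|t-t'|$. Hence $\mu_\theta$ satisfies the hypothesis of Lemma \ref{lem:trace} with $\Lambda=C/T$. Its total mass is at most $1$.

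Let $\widetilde X$ be a mollification of $X$. Define $\widetilde R$ like $R$, with $\widetilde X$ in place of $X$ and with the same two curves. Taylor's formula, H\"older's inequality and Lemma \ref{lem:trace} with $\beta=s-2$ give
\[
\int_G|\widetilde R|\dd t\leq\sup|z|^2\int_0^1\|\nabla^2\widetilde X\|_{L^p(\mu_\theta)}\dd\theta
\leq CT^2\|w\|^2\,T^{-1/p}\|X\|_{H^{s,p}} .
\]
The mollifications converge to $X$ in $C^1$, so the same bound holds for $R$. Since $2-1/p=1+\alpha$, this proves \eqref{eq:R}.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}.}
Any $w\in L^2$ splits as $w=w_0+c$, where $c=W(1)$ is constant and $w_0$ has mean zero. Let $W_0(t)=\int_0^tw_0$, so that $W=W_0+tc$. Since $A_\lambda(c,c)=0$,
\begin{equation}\label{eq:split}
\Big|\int_0^1A_\lambda(W,w)\dd t-\int_0^1A_\lambda(W_0,w_0)\dd t\Big|\leq2\|A_\lambda\|\,|c|\,\|w_0\| .
\end{equation}
The curve $W_0$ is closed, and subtracting its mean $\overline W_0$ does not change the second integral. By Wirtinger's inequality,
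\begin{equation}\label{eq:wirt}
\int_0^1A_\lambda(W_0,w_0)\dd t\leq\|A_\lambda\|\,\|W_0-\overline W_0\|\,\|w_0\|\leq\frac{\|A_\lambda\|}{2\pi}\|w\|^2 .
\end{equation}

If the constant in \eqref{eq:main} is large enough, then \eqref{eq:main} implies $T\leq T_0$, $e\leq1$ and $T\|A_\lambda\|\leq2\pi$. Let $\eta$ be a horizontal curve with the same end-points as $\gamma$ and no greater energy. We combine Lemma \ref{lem:key} with \eqref{eq:split} and \eqref{eq:wirt}, and use $T\leq e$. This gives
\[
0\geq\|v\|^2-\|u\|^2\geq\Big(1-\frac{T\|A_\lambda\|}{2\pi}-C'e\Big)\|w\|^2
\]
with $C'$ independent of the constant $C$ in \eqref{eq:main}. If $C\geq C'$, the bracket is positive. Then $w=0$, and $\eta=\gamma$ because the frame is Lipschitz. \qed

\section{Sharpness}\label{sec:sharp}

\paragraph{Second-order conditions.}
We use two results of Agrachev and Sarychev \cite{ASa}, see \cite[Chapter 20]{AS} or \cite[Chapter 12]{ABB}. The \emph{index} of a quadratic form is the supremum of the dimensions of subspaces on which it is negative definite.
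\begin{enumerate}[(i)]
\item Let $\Phi$ be a smooth map from a Hilbert space to $\R^d$ which is not locally open at $u$. Then $\Phi'(u)$ has corank $l\geq1$, and there is a covector $\xi\neq0$ annihilating its image such that $\ip{\xi,\Phi''(u)}$ has index less than $l$ on $\ker\Phi'(u)$.
\item Let $\lambda\neq0$ annihilate the image of $F'(u)$, with $F$ as in Section \ref{sec:area}. If $\ip{\lambda,F''(u)}$ has finite index on $\ker F'(u)$, then $\gamma$ is a Goh curve.
\end{enumerate}
We shall estimate the index with Fourier modes, as is done for Carnot groups of step two in \cite{AGL}.

\paragraph{Proof of Theorem \ref{thm:conv}.}
We keep the notation of Section \ref{sec:area}. Since $\gamma$ is minimizing, the map $\Phi(v)=(\frac T2\|v\|^2,F(v))\in\R^{n+1}$ is not locally open at $u$. Let $l$ and $\xi=(\nu,-\lambda)$ be given by (i). Then the form
\[
\mathcal H(w)=\nu T\|w\|^2-\ip{\lambda,F''(u)[w,w]}
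\]
has index less than $l$ on $Z=\ker\Phi'(u)$, a subspace of codimension $n+1-l$. The form $F''(u)$ is a double integral with a bounded kernel, so it is compact. This excludes $\nu<0$. The case $\nu=0$ is excluded by (ii), applied to $-\lambda$. We may therefore take $\nu=1$, and then $\lambda$ defines a normal lift by \eqref{eq:normal}.

Let $w\in Z$ and $Y_1=Y'(u)w$. By \eqref{eq:r1} and Lemma \ref{lem:chen}, $Y_1(q)=O(T^{N+1}\|w\|)$. Differentiating $F(v)=e^{Y(v)}(q)-r(v)$ twice at $u$, we get
\[
F''(u)[w,w]=Y''(u)[w,w](q)+\nabla_{Y_1(q)}Y_1(q)-r''(u)[w,w] .
\]
The last two terms are $O(T^{N+1}\|w\|^2)$. So \eqref{eq:Y2} gives, with $e=e(\lambda,T)$,
\begin{equation}\label{eq:hess}
\mathcal H(w)=T\big(J_\lambda(w)+O(e\|w\|^2)\big)\qquad\text{for }w\in Z .
\end{equation}

We may assume that $A_\lambda\neq0$. Choose a plane in $\R^k$, identified isometrically with $\mathbb C$, on which $A_\lambda(a,b)=\|A_\lambda\|\operatorname{Im}(\bar ab)$. The controls $w_0(t)=\sum_{j=1}^ma_j\exp(2\pi\mathrm ijt)$ with $a_j\in\mathbb C$ form a space of real dimension $2m\geq n-k+1$. They have mean zero, and
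\begin{equation}\label{eq:modes}
\int_0^1A_\lambda(W_0,w_0)\dd t=\|A_\lambda\|\sum_{j=1}^m\frac{|a_j|^2}{2\pi j}\geq\frac{\|A_\lambda\|}{2\pi m}\|w_0\|^2 .
\end{equation}

Let $\Pi:\R^n\to\R^k$ be a left inverse of $a\mapsto X_a(q)$, of norm at most $C$. By \eqref{eq:Y1}, \eqref{eq:r1} and Lemma \ref{lem:chen},
\[
\Pi F'(u)w=T\big(W(1)+O(T\|w\|)\big).
\]
For $T_0$ small, this map is invertible on constant controls. So its kernel $V$ has codimension $k$, and for each $w_0$ there is a unique constant $c$ with $w_0+c\in V$. This constant is linear in $w_0$, and $|c|\leq CT\|w_0\|$.

The controls $w_0+c$ form a subspace of $V$ of dimension $2m$. The space $Z$ has codimension $n+1-l-k$ in $V$, so the two meet in dimension at least $l$. Consequently some non-zero $w=w_0+c\in Z$ has $\mathcal H(w)\geq0$. By \eqref{eq:hess}, \eqref{eq:split} and \eqref{eq:modes},
\[
T\|A_\lambda\|\Big(\frac1{2\pi m}-CT\Big)\leq(1+Ce)(1+CT^2).
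\]
Since $T\leq\min\{e,T_0\}$, the assertion follows. \qed

\paragraph{Proof of Corollary \ref{cor}.}
Let $C_0$ be a constant valid in Theorems \ref{thm:main} and \ref{thm:conv}. In each part, $C_1$ is independent of the constant $C$ in the statement, which is chosen last.

(a) Let $T=2\pi/(\|A_\lambda\|+C\sigma)$ with $\sigma=\sigma(\lambda)$ and $C\geq2\pi$. Then $T\leq T\sigma\leq1$, so $T^{j-1}|\lambda|_j\leq T\sigma$ for $3\leq j\leq N$. By hypothesis, $|\lambda|=O(1+\|A_\lambda\|+\sum_{j=3}^N|\lambda|_j)$, whence $T^N|\lambda|=O(T)$. Thus $e\leq C_1T\sigma$, while $T\|A_\lambda\|/2\pi=1-CT\sigma/2\pi$. So \eqref{eq:main} holds if $C>2\pi C_0C_1$.

(b) Take $N=2$. As $\|A_\lambda\|=O(|\lambda|)$, every $T\leq4\pi m/\|A_\lambda\|$ satisfies $T\leq e\leq C_1\delta$. Let $C>\max\{C_0C_1,C_1/T_0\}$. Theorem \ref{thm:main} applies for $T\|A_\lambda\|=2\pi(1-C\delta)$. Since the normal lift is unique, Theorem \ref{thm:conv} rules out minimality for $T\|A_\lambda\|=2\pi m(1+C\delta)$. On a contact manifold $m=1$, no non-constant curve is abnormal, and $|\lambda|=O(1+\|A_\lambda\|)$.

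(c) Take $N=2$. No Goh curve starts in $K$. Moreover $|\lambda|=O(1+\|A_\lambda\|)$, so $e\leq C_1T(1+T\|A_\lambda\|)$. The first assertion now follows from Theorem \ref{thm:main}. The second follows from Theorem \ref{thm:conv}, where for $T_0$ small the term $T^2\|A_\lambda\|$ is absorbed into the left-hand side. \qed

\paragraph{The exponents.}
Fix $j\geq3$. On $\R^3$ consider
\[
X_1=\partial_x,\qquad X_2=\partial_y+x^{j-1}\partial_z,
\]
and the unit covectors $\lambda_\zeta=\mathrm dx+\zeta\,\mathrm dz$ at the origin, with $\zeta>0$. Then $A_{\lambda_\zeta}=0$ and $|\lambda_\zeta|_j=(j-1)!\,\zeta$, while $|\lambda_\zeta|_i=0$ for all other $i\geq3$. The dilation $(x,y,z)\mapsto(\rho x,\rho y,\rho^jz)$ multiplies lengths by $\rho$, which gives
\[
\tc(\lambda_\zeta)=\tc(\lambda_1)\,\zeta^{-1/(j-1)} .
\]

Let us check that $\tc(\lambda_1)$ is finite. Along this extremal, $\dot x^2+x^{2j-2}=1$, $\dot y=x^{j-1}$ and $\dot z=x^{2j-2}$, and $x$ is periodic and non-constant. Hence $|x|\leq1$, $|z|\leq t$ and $|y|\leq\theta t+O(1)$ for some $\theta<1$. Passing through $(0,y,0)$ and $(0,y,z)$, one reaches $(x,y,z)$ with length at most $|y|+C|z|^{1/j}+|x|$. For large $t$ this is less than $t$.

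So Corollary \ref{cor}(a) gives the exact order $|\lambda_\zeta|^{-1/(j-1)}$ of the cut time as $\zeta\to\infty$. The bound of order $1/|\lambda_\zeta|$ misses it by a power.

\paragraph{Proof of Theorem \ref{thm:rough}.}
The mechanism is that of Hartman and Wintner \cite{HW}: moving away from the extremal shrinks the metric faster than quadratically. We adapt it to the critical Sobolev class and to horizontal curves. Time is not rescaled in this proof.

By \cite[Chapter 3 and Section 5.2]{ABR}, a smooth bracket-generating structure has a NSRE $\gamma:[0,T]\to Q$ which is ample at every time, and no arc of such a curve is abnormal. After shortening $\gamma$, choose coordinates $(x,y)\in\R\times\R^{n-1}$ in which $\gamma(t)=(t,0)$.

\emph{The conformal factor.} Take smooth compactly supported functions $\theta(x)$ and $\chi(y)$ with values in $[0,1]$, equal to $1$ near $[0,T]$ and near $0$, respectively. Their supports are chosen so that the functions
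\[
f_j(x,y)=\theta(x)\,|y|^2\chi(2^jy),\qquad j\geq0,
\]
are supported in the chart. For each integer $i\geq0$, $\|f_j\|_{W^{i,p}}\leq C_i\,2^{j(i-s)}$, because $s=2+(n-1)/p$. By interpolation, the sequence $f_j$ is bounded in $H^{s,p}$. It tends to $0$ in $L^p$, hence weakly in the reflexive space $H^{s,p}$.

By Mazur's lemma, for every $l$ there is a finite convex combination $\varphi_l$ of the $f_j$ with $j\geq l$ such that $\|\varphi_l\|_{H^{s,p}}\leq2^{-l}$. Also $\|\varphi_l\|_{C^1}=O(2^{-l})$. For large $l_0$, the function $\varphi=\sum_{l\geq l_0}\varphi_l$ is thus in $C^1\cap H^{s,p}$, takes values in $[0,\frac12]$, and vanishes on $\gamma$ together with its differential. Each $\varphi_l$ equals $|y|^2$ near $\gamma$, so
\begin{equation}\label{eq:phi}
\varphi(x,y)/|y|^2\longrightarrow\infty\quad\text{as }y\to0,\text{ uniformly for $x$ near }[0,T].
\end{equation}
The fields $(1+\varphi)X_i$ are orthonormal for $\widetilde g=(1+\varphi)^{-2}g$ and agree with $X_i$ to first order along $\gamma$. Hence $\gamma$ is a NSRE for $\widetilde g$, with the same lift.

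\emph{Shorter curves.} Fix $0\leq t_0<t_1\leq T$, and let $u$ be the control of $\gamma$ on $[t_0,t_1]$ in the smooth frame $X_i$. The end-point map of this frame, from $\gamma(t_0)$, is a submersion at $u$. Since $\D$ is bracket-generating and $n\geq2$, we have $k\geq2$. So the controls that are pointwise orthogonal to $u$ form an infinite-dimensional space. Choose one of them, $w\neq0$, in the kernel of the differential of the end-point map.

The implicit function theorem gives controls $u_\eps=u+\eps w+O(\eps^2)$ in $L^2$ whose trajectories $\gamma_\eps$ join $\gamma(t_0)$ to $\gamma(t_1)$. Uniformly in time, $\gamma_\eps=\gamma+\eps b+O(\eps^2)$, where
\[
\dot b=\nabla_bX_u(\gamma)+X_w(\gamma),\qquad b(t_0)=0 .
\]
The $y$-component $b_y$ of $b$ does not vanish identically. Otherwise $b=\beta\dot\gamma$ for a scalar function $\beta$, and the equation for $b$ becomes $w=\dot\beta u+\beta\dot u$. The scalar product with $u$ then gives $\dot\beta=0$. So $\beta=0$ and $w=0$, a contradiction.

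Since $w$ is orthogonal to $u$, we have $\int_{t_0}^{t_1}|u_\eps|^2\dd t=t_1-t_0+O(\eps^2)$. Moreover $(1+\varphi)^{-2}\leq1-\varphi$ for $0\leq\varphi\leq\frac12$. By \eqref{eq:phi}, there are numbers $M_\eps\to\infty$ such that
\[
\int_{t_0}^{t_1}\widetilde g(\dot\gamma_\eps,\dot\gamma_\eps)\dd t
\leq t_1-t_0+O(\eps^2)-M_\eps\,\eps^2\Big(\int_{t_0}^{t_1}|b_y|^2\dd t+o(1)\Big).
\]
For small $\eps$ the right-hand side is less than $t_1-t_0$. So $\gamma$ is not minimizing on $[t_0,t_1]$. \qed

\appendix
\section{Technical results}\label{app}

\paragraph{A proof of Lemma \ref{lem:chen}.}
We have $Y(u)=0$ and $F(u)=q$, so $r(u)=0$. Regard $r$ as a function of $(T,v)$ with $|T|\leq1$ and $\|v\|\leq2$. Both $F$ and $e^Y(q)$ are end-points of control-linear equations with smooth, compactly supported vector fields, whose controls depend polynomially on $(T,v)$. Hence $r$ is smooth. Differentiating these equations and applying Gr\"onwall's inequality inductively, we see that each derivative of $r$ is bounded, uniformly in $T$, $v$, $q$ and $\|u\|\leq1$.

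Now fix $u$, $v$, $q$ and a smooth function $f$. Let $c$ be the control which runs $v$ forward and then $u$ backward, and let $x(t)$ solve $\dot x=TX_c(x)$ with $x(0)=q$. Its end-point is $F(v)$. Iterating the identity
\[
f(x(t))=f(q)+T\int_0^t(X_{c(\tau)}f)(x(\tau))\dd\tau
\]
gives $f(F(v))=(\Sigma f)(q)+O(T^{N+1})$. Here $\Sigma$ is the differential operator obtained from $S(v)S(u)^{-1}$ by substituting $TX_i$ for the $i$-th basis vector. On the other hand,
\[
f(e^{Y}(q))=\sum_{j=0}^N\frac{(Y^jf)(q)}{j!}+O(T^{N+1}).
\]
The two expansions agree up to order $T^N$, since $\exp$ inverts $\log$ in the truncated tensor algebra.

Thus $\partial_T^jr=0$ at $T=0$ for all $j\leq N$, identically in $v$. The same then holds for $\partial_vr$ and $\partial_v^2r$. Taylor's formula in $T$, together with the uniform bounds on $\partial_T^{N+1}\partial_vr$ and $\partial_T^{N+1}\partial_v^2r$, completes the proof. \qed

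\paragraph{A proof of Lemma \ref{lem:trace}.}
Decreasing $\beta$ if necessary, we may assume $(n-1)/p<\beta<n$. Write $f=G_\beta*h$, where $G_\beta$ is the Bessel kernel and $\|h\|_{L^p}=\|f\|_{H^{\beta,p}}$. This kernel is $O(|x|^{\beta-n})$ near the origin and decays exponentially at infinity \cite[Section 1.2]{AH}. Therefore
\[
|f|\leq C\sum_{j\in\mathbb Z}2^{-|j|\beta}h_j ,
\]
where $h_j(x)$ is the mean of $|h|$ over the ball $B(x,2^{-j})$. By Jensen's inequality and Fubini's theorem,
\[
\int h_j^p\dd\mu\leq C\,2^{jn}\int|h(y)|^p\,\mu\big(B(y,2^{-j})\big)\dd y\leq C\Lambda\,2^{j(n-1)}\|h\|_{L^p}^p .
\]
The series $\sum_j2^{-|j|\beta+j(n-1)/p}$ converges, and the lemma follows. \qed

\end{document}
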